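# On the Complexity of the Relative Entropy of Probabilistic Automata: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Cortes, Mohri, Rastogi and Riley states that computing the relative entropy of two probabilistic automata takes cubic time when the automata are unambiguous and is PSPACE-complete in general. We give a simpler proof. Hardness follows from a reduction in which the ratio of the two distributions is either infinite at some string or at most 2 at every string, so that no series has to be estimated. The unambiguous case follows from one matrix inversion, which also detects an infinite value.

The original proof of PSPACE-completeness addresses only hardness. We also prove the matching upper bound: the relative entropy of arbitrary probabilistic automata can be computed to $k$ binary places in space polynomial in $k$ and in the size of the automata.

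## 1. Introduction

Probabilistic automata describe distributions over strings in speech recognition, language processing and computational biology. Two such models are commonly compared by their relative entropy. Since this quantity is a sum over infinitely many strings, the cost of computing it is not obvious.

Cortes et al. [2008] studied this question. For unambiguous automata, they obtain a cubic-time algorithm by introducing an entropy semiring, proving a closure property for it, and running a generalized Floyd–Warshall algorithm on two intersections of completed automata. For arbitrary automata, their Theorem 10 states that the problem is PSPACE-complete. Its proof is a reduction from the universality of finite automata. It rests on their Theorem 9, which bounds the relative entropy through the smallest transition weight and the summation of two series.

This paper gives a simpler proof of these results. The observation behind the hardness proof is that the reduction is free to choose the weights of both automata. If it uses the same weight per letter in both, the length of the string cancels from the ratio of the probabilities, and a one-line inequality replaces their Theorem 9. For unambiguous automata, we use one intersection and ordinary linear algebra.

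A reduction proves only half of a completeness statement. To establish the theorem as stated, we also give a polynomial-space algorithm. This is the longest part of the paper. It has no counterpart in [Cortes et al., 2008], and we know of no earlier proof.

Several ingredients come from earlier work. The choice of universality and of a one-state reference automaton is due to Cortes et al. [2008]. Uniformly scaled weights appear in reductions for other distances by Kiefer [2018] and Chistikov et al. [2022]. Our treatment of the unambiguous case streamlines the expected-count method of Carrasco [1997] and Nederhof and Satta [2004, 2008]. The upper bound adapts the approach of Kiefer [2018] to the total variation distance.

Section 2 fixes the notation and Section 3 states the theorem. Section 4 treats unambiguous automata. Section 5 proves the lower and upper bounds for arbitrary automata.

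## 2. Preliminaries

### 2.1. Weighted and Probabilistic Automata

A *weighted automaton* $A$ over an alphabet $\Sigma$ is a finite automaton without $\epsilon$-transitions whose transitions, initial states and final states carry positive weights. A transition $e$ has origin $p[e]$, destination $n[e]$ and weight $w[e]$. The size $|A|$ is the number of states plus the number of transitions.

The weight of an accepting path is the product of its initial weight, its transition weights and its final weight. We write $A(x)$ for the total weight of the accepting paths labeled $x$, and $L(A)=\{x: A(x)>0\}$. The automaton is *unambiguous* if no string labels two accepting paths. It is *trim* if every state lies on an accepting path. Deleting the other states does not change $A(x)$, so we take all input automata to be trim.

**Definition 1.** *A weighted automaton $A$ is* probabilistic *if $\sum_x A(x)=1$. It is* stochastic *if, in addition, the outgoing weights and the final weight of each state add up to 1.*

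### 2.2. Sums over Paths

For a string $x$, let $\mu_A(x)$ be the matrix whose entry $[p,q]$ is the sum, over the paths from $p$ to $q$ labeled $x$, of the product of their transition weights. Thus $\mu_A(xy)=\mu_A(x)\mu_A(y)$. Let $M_A=\sum_{\sigma\in\Sigma}\mu_A(\sigma)$. The following fact is standard.

**Lemma 2.** *If $A$ is trim and $\sum_x A(x)<\infty$, then $\sum_{j\ge0}M_A^j$ converges and equals $(I-M_A)^{-1}$.*

**Proof.** Given states $p$ and $q$, fix a path from an initial state to $p$ and a path from $q$ to a final state. Let $u,v>0$ be their weights, including the initial and the final weight respectively. Inserting the paths from $p$ to $q$ between them gives distinct accepting paths, so $uv\sum_j M_A^j[p,q]\le\sum_x A(x)$. The series therefore converges, and its product with $I-M_A$ telescopes to $I$. □

In particular, the convergence of sums of cycle weights, which Cortes et al. include in their definition of a probabilistic automaton, is automatic for trim automata.

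### 2.3. Intersection

The states of $A\cap B$ are the pairs of states of $A$ and $B$. Its transitions are the pairs $e=(e_A,e_B)$ of transitions with the same label. A state is initial, or final, when both of its components are. An accepting path of $A\cap B$ is thus a pair of accepting paths with the same label.

## 3. Relative Entropy

### 3.1. Definition

Logarithms are in base 2. The *relative entropy* of two probabilistic automata is

$$
D(A\|B)=\sum_{x\in L(A)}A(x)\log\frac{A(x)}{B(x)},
$$

with $D(A\|B)=\infty$ if $L(A)\not\subseteq L(B)$. The sum is well defined because the term of $x$ is at least $-B(x)/\ln 2$.

It is often convenient to enclose every string between two new letters $\vdash$ and $\dashv$. To do so, add states $s$ and $f$ to each automaton. Turn the initial weights into transitions from $s$ labeled $\vdash$, and the final weights into transitions to $f$ labeled $\dashv$. Make $s$ the only initial state and $f$ the only final state, both with weight 1. We call the result *normalized*. Normalization preserves unambiguity and $D(A\|B)$. Afterwards $A(x)=\mu_A(x)[s,f]$, and no transition leaves $f$.

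### 3.2. Main Theorem

The relative entropy is in general irrational, so a statement about its bit complexity needs an output convention. By *computing the relative entropy* we mean the following problem. The input consists of probabilistic automata $A,B$ with rational weights written in binary, and an integer $k\ge0$ written in unary. The output is $\infty$ if $D(A\|B)=\infty$, and otherwise a rational number within $2^{-k}$ of $D(A\|B)$.

**Theorem 3.**

*(a) For unambiguous probabilistic automata, $D(A\|B)$ can be obtained exactly from their intersection with $O(|A\cap B|^3)$ operations and $O(|A\cap B|^2)$ registers.*

*(b) For arbitrary probabilistic automata, computing the relative entropy is PSPACE-complete: it is PSPACE-hard and can be done in polynomial space. Deciding whether $D(A\|B)<\infty$ is also PSPACE-complete.*

In part (a), as in the original statement, the weights may be real, and arithmetic operations, comparisons and logarithms have unit cost.

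We use three classical results.

- It is PSPACE-hard to decide whether a nondeterministic finite automaton over $\{0,1\}$, with one initial state and no $\epsilon$-transitions, accepts every string [Meyer and Stockmeyer, 1972, Stockmeyer and Meyer, 1973]. The original reduction starts from the same problem.
- Nondeterministic polynomial space equals PSPACE [Savitch, 1970].
- A nonsingular rational matrix can be inverted in polynomial time [Edmonds, 1967].

## 4. Relative Entropy of Unambiguous Probabilistic Automata

### 4.1. Exact Algorithm

Let $A$ and $B$ be unambiguous, probabilistic and normalized, and let $C$ be the trim part of $A\cap B$. If $C$ is empty, then $D(A\|B)=\infty$. Otherwise, let $s$ and $f$ be its initial and final states, both with weight 1. Give each transition $e=(e_A,e_B)$ of $C$ a weight and a cost:

$$
w[e]=w[e_A],\qquad \gamma[e]=\log\frac{w[e_A]}{w[e_B]}.
$$

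**Proposition 4.** *The matrix $G=(I-M_C)^{-1}$ exists. If $G[s,f]<1$, then $D(A\|B)=\infty$. Otherwise,*

$$
D(A\|B)=\sum_e G[s,p[e]]\;w[e]\,\gamma[e]\;G[n[e],f]. \tag{1}
$$

**Proof.** Each $x\in L(A)\cap L(B)$ labels exactly one accepting path of $C$. This path has weight $A(x)$, and its costs add up to $\log(A(x)/B(x))$. Hence Lemma 2 applies to $C$, and $G[s,f]=\sum_{x\in L(B)}A(x)$. This number is less than 1 exactly when $L(A)\not\subseteq L(B)$.

Suppose that $L(A)\subseteq L(B)$. For an accepting path $\pi$, let $w[\pi]$ be its weight and $|\pi|_e$ the number of occurrences of $e$ in it. Cutting $\pi$ at an occurrence of $e$ gives

$$
\sum_\pi w[\pi]\,|\pi|_e=G[s,p[e]]\;w[e]\;G[n[e],f]<\infty .
$$

Multiplying by $\gamma[e]$ and summing over the finitely many transitions gives (1). □

Normalization adds only two states to the trim intersection. Computing $G$ by Gaussian elimination and evaluating (1) therefore proves Theorem 3(a).

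### 4.2. Comparison with Previous Work

The idea behind (1) is not new. Carrasco [1997] uses expected counts for deterministic automata, and Nederhof and Satta [2004, 2008] use them for the cross-entropy between a probabilistic grammar and an automaton. The test $G[s,f]=1$ is a weighted form of the counting test of Stearns and Hunt [1985] for the inclusion of unambiguous automata. The economy of Proposition 4 is that one matrix serves both purposes. The automata need not be completed or made stochastic, and the entropy and cross-entropy are not computed separately.

The shortest-distance formulation of Cortes et al. can be read off from the same proof. An element $(u,v)$ of the entropy semiring (see also [Eisner, 2001]) adds and multiplies like the matrix $\left(\begin{smallmatrix}u&v\\0&u\end{smallmatrix}\right)$. If $e$ is labeled with $(w[e],w[e]\gamma[e])$, the product along the path of $x$ is $\big(A(x),A(x)\log\frac{A(x)}{B(x)}\big)$. When $G[s,f]=1$, the sum over all accepting paths is therefore $(1,D(A\|B))$.

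## 5. Relative Entropy of Arbitrary Probabilistic Automata

### 5.1. Hardness Result

**Theorem 5.** *It is PSPACE-hard to distinguish $D(A\|B)\le1$ from $D(A\|B)=\infty$, even when $A$ and $B$ are stochastic and $A$ has one state.*

**Proof.** Let $N$ be an instance of the universality problem. Let $d$ be the maximum of 2 and the out-degrees of $N$, and put $\alpha=1/(2d)$. We build two automata in polynomial time, both with initial weight 1.

- $A$ has one state, with loops labeled 0 and 1 of weight $\alpha$, and final weight $1-2\alpha$.
- $B$ is $N$ with weight $\alpha$ on every transition and weight $1/2$ on every final state. At each state these weights add up to at most 1. Any remainder goes on a transition, labeled with a new letter $\#$, to a new state of final weight 1.

In both automata the weights at each state add up to 1, and a run continues with a letter of $\{0,1\}$ with probability at most $1/2$. Runs therefore stop almost surely, and both automata are stochastic.

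If $N$ rejects some $x\in\{0,1\}^*$, then $A(x)>0=B(x)$ and $D(A\|B)=\infty$. If $N$ accepts every $x\in\{0,1\}^*$, then

$$
B(x)\ \ge\ \tfrac12\,\alpha^{|x|}\ \ge\ \tfrac12\,A(x). \tag{2}
$$

Thus $\log(A(x)/B(x))\le1$ on $L(A)$, and its average $D(A\|B)$ is at most 1. □

### 5.2. Polynomial-Space Algorithm

The algorithm discards very long strings, groups the others by the rounded values of their matrices, and counts each group recursively.

Let $A$ and $B$ be probabilistic and normalized. Let $c\ge1$ be the least integer such that, in both automata, every transition has weight at least $2^{-c}$ and the weights leaving any state add up to at most $2^c$. Put $K=2\,(I-M_A)^{-3}[s,f]$. For rational weights, $K$ can be computed in polynomial time, and both $c$ and $\log K$ are polynomially bounded in the input length.

**Lemma 6.** *Suppose that $L(A)\subseteq L(B)$, and let $\ell(x)=\log(A(x)/B(x))$ for $x\in L(A)$. Then $|\ell(x)|\le c|x|$ and, for every $T\ge1$,*

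$$
\sum_{x\in L(A),\ |x|>T}A(x)\,|\ell(x)|\le \frac{cK}{T}.
$$

*Consequently, for any two probabilistic automata, $D(A\|B)<\infty$ if and only if $L(A)\subseteq L(B)$.*

**Proof.** Both $A(x)$ and $B(x)$ lie in $[2^{-c|x|},1]$, so $|\ell(x)|\le c|x|$. For $|x|>T$, this is at most $c|x|^2/T$. Cubing the series of Lemma 2 gives

$$
\sum_x|x|^2A(x)=\sum_j j^2M_A^j[s,f]\le2\sum_j\binom{j+2}{2}M_A^j[s,f]=K.
$$

This proves the bound. The last assertion follows because there are finitely many strings of length at most $T$. □

To *round with precision $r$* is to truncate a nonnegative number to its $r+1$ leading binary digits. This multiplies the number by a factor in $[1-2^{-r},1]$. A rounded number is stored as these digits together with an exponent written in binary. For rounded numbers $u,v,w$, the rounded value of $u+vw$ can be computed in time polynomial in their representations. Indeed, when the exponents of the two summands are far apart, the smaller one does not affect the digits kept.

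**Lemma 7.** *Consider nonnegative numbers arranged in levels $0,\dots,t$, where each number of level $j+1$ is a sum of at most $h\ge1$ products of two numbers of level $j$. Evaluate them with precision $r$, rounding the numbers of level 0 and every partial sum. If $0<\delta<1$ and $2^r\ge2^{t+1}h/\delta$, then each computed value is the true value times a factor in $[1-\delta,1]$.*

**Proof.** By induction, the factor at level $j$ lies in $[(1-2^{-r})^{e_j},1]$, where $e_0=1$ and $e_{j+1}=2e_j+h$. We have $e_j=2^j(1+h)-h\le2^{t+1}h$, so $(1-2^{-r})^{e_j}\ge1-e_j2^{-r}\ge1-\delta$. □

**Theorem 8.** *The relative entropy of two probabilistic automata can be computed in polynomial space.*

**Proof.** A string of $L(A)\setminus L(B)$ can be guessed letter by letter, storing only the sets of states reached in $A$ and $B$. By Savitch's theorem, inclusion can thus be tested in polynomial space. If it fails, output $\infty$.

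Otherwise, let $\varepsilon=2^{-k-2}$, let $T=2^t$ be the least power of two with $T\ge cK/\varepsilon$, and let $\delta=\varepsilon/(4cT)\le 1/2$. Both $t$ and $\log(1/\delta)$ are polynomially bounded.

*Truncation.* Add to the final state of each automaton a loop of weight 1 labeled with a new padding letter, and call the enlarged alphabet $\Gamma$. The accepted strings of length exactly $T$ are now the padded versions of the previously accepted strings of length at most $T$, with the same weights. Let $W=\{y\in\Gamma^T: A(y)>0\}$. Then $\sum_{y\in W}A(y)\le1$. By Lemma 6, applied before padding, we have $|\ell(y)|\le cT$ on $W$, and

$$
D_T=\sum_{y\in W}A(y)\,\ell(y)
$$

is within $\varepsilon$ of the relative entropy.

*Rounding.* Let $\mu(y)$ be the block-diagonal matrix with blocks $\mu_A(y)$ and $\mu_B(y)$, and let $m$ be its dimension. For an $m\times m$ matrix $X$, write $X_A$ and $X_B$ for the entries $[s,f]$ of its two diagonal blocks. Thus $\mu(y)_A=A(y)$ and $\mu(y)_B=B(y)$.

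Take the least precision $r$ allowed by Lemma 7 for $h=m$. Let $\odot$ denote matrix multiplication with this precision, in a fixed order of summation. For a letter $\sigma$, let $\nu(\sigma)$ be $\mu(\sigma)$ rounded entrywise. For $|y|=|z|=2^j$ with $j<t$, define $\nu(yz)=\nu(y)\odot\nu(z)$. Lemma 7 gives, entrywise,

$$
(1-\delta)\,\mu(y)\le\nu(y)\le\mu(y). \tag{3}
$$

The nonzero entries of $\mu(y)$ lie in $[2^{-cT},2^{cT}]$. Hence every $\nu(y)$ belongs to the set $S$ of $m\times m$ matrices whose nonzero entries are numbers of precision $r$ in $[2^{-cT-1},2^{cT}]$. An element of $S$ takes $O(m^2(r+t+\log c))$ bits, so $S$ can be enumerated in polynomial space.

*Counting.* For $X\in S$, let $H_j(X)$ be the number of strings $y\in\Gamma^{2^j}$ with $\nu(y)=X$. The value $H_0(X)$ is found by inspecting the letters. Splitting a string into halves gives the exact identity

$$
H_{j+1}(X)=\sum_{Y,Z\in S:\ Y\odot Z=X}H_j(Y)\,H_j(Z). \tag{4}
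$$

Evaluate (4) depth first, recomputing values whenever they are needed. For the counts, use the least precision allowed by Lemma 7 for $h=|S|^2$. This precision is polynomial, and the result $\widetilde H(X)$ satisfies

$$
(1-\delta)\,H_t(X)\le\widetilde H(X)\le H_t(X). \tag{5}
$$

The nonzero counts lie between 1 and $|\Gamma|^T$, so their exponents have polynomial length. The recursion has depth $t$, and each call stores a constant number of matrices and counts. It therefore runs in polynomial space.

*Output.* Consider

$$
\widetilde D=\sum_{X\in S:\ X_AX_B>0}\widetilde H(X)\,X_A\log\frac{X_A}{X_B}.
$$

By (3) and (5), $\widetilde H(X)X_A\le1$. The logarithm is an integer of polynomial length plus the logarithm of a ratio of two $(r+1)$-digit integers. Each term can thus be evaluated within $\varepsilon/|S|$ using polynomially many digits. The algorithm adds these values one at a time and outputs the total, which is within $\varepsilon$ of $\widetilde D$.

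It remains to compare $\widetilde D$ with $D_T$. By (3), $\nu(y)$ and $\mu(y)$ have the same zero entries. Sharing the term of $X$ equally among the $H_t(X)$ strings with $\nu(y)=X$ therefore gives $\widetilde D=\sum_{y\in W}\widetilde A(y)\widetilde\ell(y)$, where, for $X=\nu(y)$,

$$
\widetilde A(y)=\frac{\widetilde H(X)}{H_t(X)}\,X_A,\qquad \widetilde\ell(y)=\log\frac{X_A}{X_B}.
$$

By (3) and (5), we have $(1-2\delta)A(y)\le\widetilde A(y)\le A(y)$ and $|\widetilde\ell(y)-\ell(y)|\le-\log(1-\delta)\le2\delta$. Hence

$$
|\widetilde D-D_T|\le\sum_{y\in W}A(y)\,(2\delta+2\delta cT)\le4\delta cT=\varepsilon .
$$

The total error is at most $3\varepsilon<2^{-k}$. □

Theorems 5 and 8 prove Theorem 3(b), including the assertion about finiteness.

### 5.3. Remarks

**Comparison of the reductions.** Cortes et al. weight each state of $N$ according to its own out-degree and choose the reference automaton independently. The ratio $A(x)/B(x)$ may then grow exponentially with $|x|$, which is why they need a convergence theorem. With a common weight $\alpha$, inequality (2) suffices, and the proof of Theorem 5 uses no lemma. Their Theorem 9 is not lost: it is the case $L(A)=\Sigma^*$ of the last assertion of Lemma 6.

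A common scaling factor, with extra letters absorbing the leftover weight, is also used by Kiefer [2018, Theorem 3 and Lemma 5] for the total variation distance, and by Chistikov et al. [2022, Construction 4.5] for the boundedness of the ratio of two automata.

**Two letters suffice.** The letter $\#$ can be removed from Theorem 5. We may assume that $N$ accepts some string. Delete the $\#$-transitions of $B$ and trim the result. Let $M$ be its matrix, $\rho$ its vector of final weights and $q_0$ its initial state, and compute $z=(I-M)^{-1}\rho$, which is positive. Multiply the weight of each transition from $p$ to $q$ by $z_q/z_p$, and divide the final weight of $p$ by $z_p$. This is the usual weight-pushing operation.

Since $z=\rho+Mz$, the weights at each state now add up to 1. The new automaton assigns $B(x)/z_{q_0}$ to $x$, where $z_{q_0}=\sum_{x\in\{0,1\}^*}B(x)\le1$. It is therefore stochastic, accepts the same strings as $N$, and still satisfies (2) when $N$ is universal.

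**Sources and scope of the upper bound.** Truncation at exponential length and floating-point evaluation come from Kiefer [2018, Theorem 11], who then applies the counting theorem of Ladner [1989]. Recursion (4), a counting version of Savitch's doubling argument, makes that theorem unnecessary here. Theorem 8 computes the value to any prescribed precision. We make no claim about comparing a finite value exactly with a rational threshold. For the total variation distance, the strict comparison is undecidable [Kiefer, 2018].

## 6. Conclusion

The PSPACE-hardness of the relative entropy of probabilistic automata follows from a pointwise inequality between two automata that use the same weight per letter. The cubic algorithm for unambiguous automata needs only the inverse of one matrix. Together with the polynomial-space algorithm of Section 5.2, these arguments prove the theorem of Cortes et al., including both directions of PSPACE-completeness.
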